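\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{rem}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\GG}{\mathcal{G}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\UU}{\mathcal{U}}
\newcommand{\Sv}{\mathcal{S}}
\newcommand{\TT}{\mathcal{T}}
\newcommand{\KK}{\mathcal{K}}
\newcommand{\DD}{\mathcal{D}}

\title{\LARGE\bf The Price of Distributed Leader Following with Noisy Sensing:\\ A Branched Transport Law for Bounded-Degree Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies heterogeneous linear followers that must reach a random sampled state of a leader by the next sampling time. Some followers receive the sample, and the others infer it from the motion of their neighbors. With exact measurements over an acyclic graph, this is known to cost no extra control energy. We determine the extra cost, up to constant factors, when the measurements contain white noise of amplitude $\varepsilon\le1$ and arrival is enforced by a fixed terminal penalty. The sensing graph is any digraph of bounded degree, and the follower models come from a finite list with a common relative degree $r$. The least extra cost over all sampled-data distributed controllers, which may be nonlinear, randomized and arbitrarily fast, has the order of the cost of the best forest in the graph. An edge that serves $f$ followers costs $(\varepsilon f^r)^{2/(2r+1)}$, and a follower left out of the forest costs one. The constants are independent of the network size, the topology and the noise level. An explicit controller attains the bound, so cycles improve the optimum by at most a constant factor. On lattices with one informed follower, the cost has critical dimension $2r+1$.
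\end{abstract}

\section{Introduction}
Leader following lets a multi-agent system act on information that only a few of its members hold. In a formation or a platoon, the uninformed agents learn where to go by watching their neighbors. Until they have learned it they spend energy moving the wrong way, and a neighbor can shorten this period by exaggerating its own motion, which also takes energy. This paper asks how much a group must pay, in total, for not having told every agent the target.

\emph{Literature review}:
Our starting point is the result of Chung and Kia~\cite{CK}. They show that, with exact measurements over an acyclic digraph, heterogeneous linear followers can all reproduce the minimum energy input that they would use if they saw the leader's sample. In that setting distributed operation is free. The followers recover the target from their neighbors' motion through a gain that is unbounded at the start of each epoch. Practical ways to limit this gain are suggested in~\cite{CK}, but the resulting loss is not quantified. Unbounded gains are typical of prescribed-time control~\cite{Song}, and their sensitivity to noise is studied in~\cite{Aldana}.

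Performance limits of large noisy networks, and their dependence on the lattice dimension, are established in~\cite{Bamieh,Tegling}. Those results concern steady-state coherence under spatially invariant linear feedback. Limits for general controllers are harder to obtain, because agents can signal through the plant and linear laws need not be optimal~\cite{Wits}. Such problems have been solved up to a constant factor for two controllers~\cite{Grover,Park}. Closest to our problem, Chen and G\"und\"uz~\cite{CG} design a signaling law by which a leader conveys a target to a follower through a shared plant, and they optimize its signaling power.

In information theory, a bit can be relayed along a noisy chain in time linear in its length~\cite{RS,LS}; see~\cite{Dom} for Gaussian links with feedback. On the other hand, information dissipates along a chain of fixed-dimensional Gaussian channels with bounded energy per relay~\cite{PW}. Our controller shares with~\cite{RS,LS} the idea of forwarding provisional decisions. Our lower bound is a form of disagreement percolation~\cite{BM}. A related use of first-passage percolation for interacting diffusions appears in~\cite{LYZ}. The graph functional that emerges is Gilbert's concave network cost~\cite{Gilbert}, also known from branched transport~\cite{Xia} and river networks~\cite{Balister}.

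\emph{Statement of contributions}:
We characterize the optimal excess cost of leader following with noisy sensing, up to constant factors, on every digraph of bounded degree. The followers are drawn from finitely many models with a common relative degree. We are not aware of an earlier result of this kind that is uniform in the network and covers nonlinear controllers.

The proof has two new ingredients. The first is a causal multiscale coupling of white noises. It limits the speed at which information spreads, even when the graph has cycles and the agents decide adaptively where to spend energy. The second is a relaying law that carries a real-valued target through a tree of any depth with no logarithmic loss in energy or delay.

The characterization shows that a suitable forest is as good as the whole graph, up to a constant factor. It gives the order of the longest chain that can follow a leader at negligible extra cost per follower, and it identifies a critical lattice dimension. We also show that uniformly bounded inputs can be worse than optimal by a power of the network size.

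\emph{Organization}:
Section~\ref{sec:not} fixes notation and Section~\ref{sec:prob} states the problem. Section~\ref{sec:main} gives the controller and the main theorem. Section~\ref{sec:ex} evaluates the theorem on three families of networks, and Section~\ref{sec:con} concludes. Appendix A proves the theorem, and Appendix B proves two auxiliary lemmas.

\section{Notations}\label{sec:not}
\emph{Notation}: The Euclidean norm of a vector and the cardinality of a set are written $|\cdot|$. The $L^2$ norm on an interval $J$ is $\|\cdot\|_J$, and $\|\cdot\|=\|\cdot\|_{[0,T]}$. The letters $c,C$ denote positive constants that may change from line to line. They depend only on the fixed data listed in Section~\ref{sec:prob}. We write $a\asymp b$ if $cb\le a\le Cb$.

\emph{Graph theoretic notations and definitions}: Let $\GG=(\mathcal V,\mathcal E)$ be a digraph on $\mathcal V=\{1,\dots,N\}$. As in~\cite{CK}, an edge $(i,j)$ means that $i$ senses $j$. A nonempty set $\II\subseteq\mathcal V$ of nodes is \emph{informed}, and $\UU=\mathcal V\setminus\II$. The length of a shortest directed path from $i$ to $\II$ is $d_i$, with $d_i=\infty$ if there is none.

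A \emph{forest} $\TT$ consists of a possibly empty set $\Sv\subseteq\UU$ of \emph{served} nodes and a \emph{parent} $\pi(i)\in\Sv\cup\II$ for each $i\in\Sv$. We require that $(i,\pi(i))\in\mathcal E$ and that iterating $\pi$ always leads to $\II$. Let $P_i=(i,\pi(i),\pi^2(i),\dots)$ list the served nodes on the path from $i$ to $\II$. The \emph{load} of $j\in\Sv$ is $f_j=|\{i\in\Sv:j\in P_i\}|$. Loads are at least one and increase along each $P_i$. For any numbers $(\phi_j)$,
\begin{equation}\label{eq:count}
\sum_{i\in\Sv}\sum_{j\in P_i}\phi_j=\sum_{j\in\Sv}f_j\phi_j .
\end{equation}

\section{Problem definition}\label{sec:prob}
We consider one sampling epoch $[0,T]$ and $N$ followers
\begin{equation}
\dot x^i=A^ix^i+B^iu^i,\qquad y^i=C^ix^i,\qquad x^i\in\mathbb R^n .
\end{equation}
The leader's sampled state $\theta\in\mathbb R^n$ is given at time $0$ to the followers in $\II$. Follower $i$ should arrive at $\theta-F^{i0}$ at time $T$. The offsets $F^{i0}$ and the initial states are arbitrary deterministic vectors. There is no communication channel. For each $(i,j)\in\mathcal E$, follower $i$ measures
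\begin{equation}\label{eq:meas}
dz^{ij}=y^j\,dt+\varepsilon\,dw^{ij},\qquad z^{ij}(0)=0,\qquad 0<\varepsilon\le1,
\end{equation}
where the $w^{ij}$ are standard Brownian motions, independent of each other and of $\theta$. We assume the following.
\begin{itemize}
\item[(A1)] The triples $(A^i,B^i,C^i)$ belong to a finite list of controllable models with a common relative degree $r\ge1$. That is, $C^i(A^i)^kB^i=0$ for $0\le k<r-1$, and $C^i(A^i)^{r-1}B^i\ne0$.
\item[(A2)] All in-degrees and out-degrees of $\GG$ are at most $\Delta$, where $\Delta\ge1$.
\item[(A3)] The sample $\theta$ has a density, and $\E\,\ee^{|\theta|}<\infty$.
\end{itemize}
State sensing, as in~\cite{CK}, gives $r=1$ for all controllable models. Position sensing of force-driven vehicles gives $r=2$. Assumption (A3) includes nondegenerate Gaussian samples.

A controller is \emph{admissible} if it has a period $\delta>0$ with the following property. For each $k\ge0$, the restriction of $u^i$ to $[k\delta,(k+1)\delta)$ is a square-integrable waveform that depends measurably on the measurements of follower $i$ up to time $k\delta$, on a shared random seed independent of $(\theta,w)$, and on $\theta$ if $i\in\II$. The period may be arbitrarily small. No linearity, gain bound or memory bound is imposed, and the design may use the entire model, including $\GG$ and all initial states.

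We replace exact arrival by a terminal weight $\rho>0$, and give follower $i$ the cost
\[
J^i=\E\big[\|u^i\|^2+\rho\,|x^i(T)-\theta+F^{i0}|^2\big].
\]
Let $J^i_\star$ be its minimum when follower $i$ knows $\theta$. The \emph{excess cost} of a controller and the \emph{price of distributed operation} are
\begin{equation}
R=\sum_{i=1}^N(J^i-J^i_\star),\qquad R^\star=\inf\{R:\text{the controller is admissible}\}.
\end{equation}
Our objective is to determine $R^\star$. The \emph{fixed data} are the list of models, $\Delta$, $T$, $\rho$ and the law of $\theta$. Constants never depend on $N$, $\GG$, $\II$, $\varepsilon$, the offsets or the initial states.

\section{Main result}\label{sec:main}
We begin with the classical solution for a follower that knows the target. Let $G^i$ be the controllability Gramian of $(A^i,B^i)$ on $[0,T]$, and put
\begin{equation}\label{eq:ideal}
u^i_\theta(t)=K^i(t)\big(\theta-F^{i0}-\ee^{A^iT}x^i(0)\big),\qquad
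K^i(t)=B^{i\top}\ee^{A^{i\top}(T-t)}(G^i+\rho^{-1}I)^{-1}.
\end{equation}

\begin{lem}\label{lem:classical}
The input $u^i_\theta$ attains $J^i_\star$. For every admissible controller, $\DD\le R\le C\DD$, where $\DD=\sum_i\E\|u^i-u^i_\theta\|^2$.
\end{lem}
\begin{proof}
Let $\mathcal L u=\int_0^T\ee^{A^i(T-t)}B^iu(t)\,dt$, so that $\mathcal L\mathcal L^*=G^i$. The functional $\|u\|^2+\rho|\mathcal Lu-b|^2$ is minimized at $u_*=\mathcal L^*(G^i+\rho^{-1}I)^{-1}b$. It exceeds its minimum by $\|u-u_*\|^2+\rho|\mathcal L(u-u_*)|^2$.
\end{proof}

Define
\begin{equation}\label{eq:Gamma}
\alpha=\frac{2r}{2r+1},\qquad \eta=\varepsilon^{2/(2r+1)},\qquad
\Gamma(\TT)=\eta\sum_{i\in\Sv}f_i^{\alpha}+|\UU\setminus\Sv|,\qquad
\Gamma^\star=\min_\TT\Gamma(\TT).
\end{equation}
Since $\eta\le1$, we have $\Gamma^\star\ge\eta|\UU|$.

We next construct a controller from a forest $\TT$. For a node $j$ with $N_j\ge1$ strict descendants, let
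\[
M_j=\lceil N_j^{1-\alpha}\rceil,\qquad h_j=\eta/M_j .
\]
Let $D_i$ be the sum of $h_j$ over the strict ancestors $j$ of $i$, with $D_i=0$ for $i\in\II$. The \emph{forest controller} runs the following steps and stops at time $T$.

\begin{enumerate}
\item \emph{Bits.} For $\nu=1,2,\dots$, batch $\nu$ consists of the $n\nu$ bits obtained by quantizing each coordinate of $\theta$ uniformly on $[-\nu,\nu]$ with $\nu$ bits, saturating outside this range. The batches are concatenated into a sequence $b_1,b_2,\dots\in\{0,1\}$.

\item \emph{Schedule.} Node $j\in\Sv\cup\II$ handles bit $k$ in the window
\[
W^j_k=[t^j_k-\ell_k,\;t^j_k+3\ell_k],\qquad t^j_k=5k^2(k\eta+D_j),\qquad \ell_k=k^2\eta .
\]

\item \emph{Signal.} A node $j$ with children forms a scalar signal $s^j$ that vanishes outside its windows. In $W^j_k$, put $h=k^2h_j$, so that $\ell_k=M_jh$. The signal is zero on the \emph{quiet interval} $[t^j_k-\ell_k,t^j_k]$. Then come $M_j$ rounds of length $2h$. In the first half of round $m$, the signal moves to the level
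\begin{equation}\label{eq:level}
a^j_k(m)\,b^j_k(m),\qquad a^j_k(m)=\Lambda\varepsilon\sqrt{k/h}\;m^{1/4},
\end{equation}
and in the second half it holds this level. Here $b^j_k(m)\in\{0,1\}$ is the current belief of $j$ about $b_k$, and $\Lambda$ is a constant. The signal returns to zero over $[t^j_k+2\ell_k,t^j_k+3\ell_k]$. Every move is a rescaled copy of one smooth step function that is constant near its endpoints.

\item \emph{Beliefs.} An informed node uses $b^j_k(m)=b_k$. A child $i$ of $j$ estimates the level of each round of $j$ by the linear filter of Lemma~\ref{lem:plant}(b). It decides $1$ if the estimate exceeds $a^j_k(m)/2$, and $0$ otherwise. Its belief $b^i_k(m)$ is its decision on round $\min\{m+1,M_j\}$.

\item \emph{Input.} Informed nodes use $\hat\theta^i=\theta$, and all others start from $\hat\theta^i=0$. At the end of its last window of each batch, a served node resets $\hat\theta^i$ to the value encoded by its beliefs $b^i_k(1)$ in that batch. Each follower applies
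\begin{equation}\label{eq:control}
u^i(t)=u^i_{\hat\theta^i(t)}(t)+v^i(t).
\end{equation}
The input $v^i$, given by Lemma~\ref{lem:plant}(a), adds $s^i$ to one scalar component of $y^i$. It is zero if $i$ has no children.
\end{enumerate}

\begin{thm}[The price of distributed leader following]\label{thm:main}
Let (A1)--(A3) hold and let $0<\varepsilon\le1$. There are constants $c,C,\Lambda>0$, depending only on the fixed data, such that:
\begin{itemize}
\item[(a)] every admissible controller satisfies $R\ge c\,\Gamma^\star$;
\item[(b)] for every forest $\TT$, the forest controller is admissible and satisfies $R\le C\,\Gamma(\TT)$;
\item[(c)] if each input of an admissible controller always stays within distance $U$ of a deterministic signal, then $R\ge c_U\sum_i\min\{1,\eta d_i\}$, where $c_U>0$ depends only on $U$ and the fixed data.
\end{itemize}
In particular,
\begin{equation}\label{eq:law}
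R^\star\asymp\min_{\TT}\Big\{\sum_{i\in\Sv}\big(\varepsilon f_i^{\,r}\big)^{\frac{2}{2r+1}}+|\UU\setminus\Sv|\Big\}.
\end{equation}
\end{thm}

Appendix A contains the proof. The following remarks interpret the result.

\begin{rem}[Origin of the concave cost]
A motion that is visible above the noise after time $h$ takes energy of order $\varepsilon^2h^{-2r}$. Meanwhile $f$ followers wait, at a cost of order $fh$. The minimum of the sum over $h$ has order $\eta f^\alpha$. Statement (a) says that feedback, multiple routes and coding improve on this accounting by at most a constant factor. Statement (b) says that the accumulation of errors over many hops also costs only a constant factor.
\end{rem}

\begin{rem}[Why errors do not accumulate]
The level~\eqref{eq:level} grows like $m^{1/4}$. This is slow enough for its squared increments to be summable, and fast enough for the error probabilities to be summable. Each belief is read from a later round of the parent, or from its last round. The decisions on which it rests therefore become more reliable as one moves toward the leader.
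\end{rem}

\begin{rem}[Implementation]
A follower needs a common clock, its own model and its parent's model, and the numbers $M$ and $D$ of itself and its parent. Once the forest is chosen, these numbers are obtained in one upward and one downward pass. The follower needs no other agent's initial state or offset. Since it knows its own output, it may measure $y^j-y^i$ in place of $y^j$.
\end{rem}

\begin{rem}[Steering toward an estimate is not enough]
Suppose that $\theta$ is bounded. A natural noisy version of the law of~\cite{CK} is $u^i(t)=u^i_{\hat\theta^i(t)}(t)$, where $\hat\theta^i$ is an estimate in the convex hull of the support of $\theta$. Statement (c) applies to every admissible law of this form, whatever the estimator. Section~\ref{sec:ex} shows that its bound can exceed $R^\star$ by a power of $N$.
\end{rem}

\begin{rem}[Accuracy of arrival]
For $\rho=\infty$, \eqref{eq:ideal} is the minimum energy input of~\cite{CK}. Appendix A estimates only $\DD$, so its bounds on $\DD$ hold in this case too. One may then stop the forest controller at $T/2$ and freeze $\hat\theta^i$. On $(T/2,T]$, apply $u^i_{\hat\theta^i}$ plus the least-energy correction that gives $x^i(T)=\hat\theta^i-F^{i0}$. By~\eqref{eq:mse}, each served follower has
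\[
\E|x^i(T)-\theta+F^{i0}|^2\le C\exp\big(-c(\eta+D_i)^{-1/6}\big)\le C(\eta+D_i).
\]
By controllability, the correction has norm at most $C(\|u^i-u^i_\theta\|_{[0,T/2]}+|\hat\theta^i-\theta|)$. Hence $\DD\le C\Gamma(\TT)$ still holds, by~\eqref{eq:budget}.
\end{rem}

Acyclicity is a hypothesis in~\cite{CK}. Applying (b) to a minimizing forest and comparing with (a) shows that a designer loses little by imposing it.

\begin{cor}[A forest suffices]
Under (A1)--(A3), $\GG$ has an acyclic subgraph in which each follower senses at most one neighbor, and whose price is at most $C$ times the price of $\GG$. The subgraph may depend on $\varepsilon$.
\end{cor}

\section{Demonstrative examples}\label{sec:ex}
We evaluate the price per follower analytically in three cases. Each has $N\ge2$ and one informed follower.

\subsection{A platoon}
Let follower $1$ be informed, and let each other follower sense its predecessor. A forest serves the next $m$ followers for some $m\le N-1$, and it costs $\eta\sum_{f=1}^mf^\alpha+(N-1-m)$. Therefore
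\[
R^\star/N\asymp\min\big\{1,(\varepsilon N^r)^{2/(2r+1)}\big\}.
\]
The price per follower tends to zero if and only if $\varepsilon N^r\to0$. The critical length has order $\varepsilon^{-1}$ for state sensing and $\varepsilon^{-1/2}$ for position sensing of force-driven vehicles. Sensing the successor as well creates no new forest, so it does not change these orders.

\subsection{A lattice formation}
Let the followers occupy $\{1,\dots,L\}^d$, with $d$ fixed, and let each sense its nearest neighbors. Theorem~\ref{thm:main} and Lemma~\ref{lem:grid} give
\begin{equation}\label{eq:grid}
R^\star/N\asymp\min\{1,\eta\,\Phi(L)\},\qquad
\Phi(L)=\begin{cases}L^{1-d/(2r+1)},&d<2r+1,\\ \log L,&d=2r+1,\\ 1,&d>2r+1.\end{cases}
\end{equation}
Until it saturates at order one, the price per follower is as follows.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{l|ccc}
 & $d=1$ & $d=2$ & $d=3$\\ \hline
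$r=1$ & $\varepsilon^{2/3}N^{2/3}$ & $\varepsilon^{2/3}N^{1/6}$ & $\varepsilon^{2/3}\log N$\\
$r=2$ & $\varepsilon^{2/5}N^{4/5}$ & $\varepsilon^{2/5}N^{3/10}$ & $\varepsilon^{2/5}N^{2/15}$
\end{tabular}
\end{center}
With uniformly bounded inputs, statement (c) gives $R/N\ge c_U\min\{1,\eta L\}$ in every dimension. For a planar formation with $r=1$ and $\eta L\le1$, this exceeds the optimum by a factor of order at least $N^{1/3}$.

\subsection{A hierarchy}
Consider a complete binary tree with an informed root, in which each node senses its parent. At most $CN2^{-l}$ nodes have height $l$, and each has load less than $2^{l+1}$. Since $\alpha<1$, we get $R^\star/N\asymp\eta$, whatever the depth. With uniformly bounded inputs, $R/N\ge c_U\min\{1,\eta\log N\}$.

\section{Conclusion}\label{sec:con}
For bounded-degree networks of linear followers satisfying (A1)--(A3), the price of distributed leader following with noisy sensing is a branched transport cost, up to constant factors. The lower bound holds for all admissible controllers, and an explicit controller on a forest attains it. We have not optimized the constants, and the model has no process noise. It remains open to treat unbounded degrees and mixed relative degrees, and to decide whether linear time-varying controllers can attain~\eqref{eq:law}.

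\section*{Appendix A}
\setcounter{equation}{0}
\renewcommand{\theequation}{A.\arabic{equation}}

By Lemma~\ref{lem:classical}, it suffices to prove each statement with $\DD$ in place of $R$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix an admissible controller with period $\delta$, and let $\theta'$ be an independent copy of $\theta$. There are finitely many functions $K^i$, each is continuous with $K^i(0)\ne0$, and $\theta-\theta'$ has a density. Hence, with probability at least $1/2$, we have $|\theta-\theta'|\le C$ and $|K^i(0)(\theta-\theta')|\ge c$ for all $i$. For such a pair,
\begin{equation}\label{eq:sep}
\|u^i_\theta-u^i_{\theta'}\|_{[0,t]}^2\ge ct,\qquad |u^i_\theta(t)-u^i_{\theta'}(t)|\le C,\qquad 0\le t\le T .
\end{equation}
Fix such a pair and a value of the seed. We couple a run with target $\theta$ to a run with target $\theta'$, whose variables carry primes. Put
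\[
V_i=\|u^i-u^i_\theta\|^2+\|u'^i-u^i_{\theta'}\|^2 .
\]
We show that $\E\sum_iV_i\ge c\Gamma^\star$. The left side depends only on the laws of the two runs, so averaging over the pair and the seed then proves (a).

\emph{Step 1: The coupling.}
Coupling the measurements one period at a time would lose a factor $\delta^{-1/2}$. We avoid this by splitting the noise over dyadic scales.

For an integer $l\ge1$, let $\lambda(l)$ be the largest power of two dividing $l$. For $k\ge0$ let
\[
\KK(k)=\{l\ge1:\ l\le k<l+\lambda(l)\}.
\]
This set consists of the nonzero integers obtained from $k$ by repeatedly deleting the lowest binary one, including $k$ itself. Along its elements in increasing order, $l/\lambda(l)$ starts at $1$ and at least doubles at each step. We can therefore define positive weights by
\[
\gamma_l^2=\tfrac18\sqrt{\lambda(l)/l},\qquad
\tilde\gamma_k^2=1-\sum_{l\in\KK(k)}\gamma_l^2\ \ge\ 1-\frac{1}{8(1-2^{-1/2})}\ \ge\ \frac12 .
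\]

We construct the noises at the successive grid times $t=0,\delta,2\delta,\dots$ below $T$, visiting the edges in a fixed order at each time. An edge may \emph{fail} at a visit, as described below. Put $\tau_i=0$ for $i\in\II$. For $i\in\UU$, put $\tau_i=t+\delta$, where $t$ is the first grid time at which some edge $(i,j)$ fails, and put $\tau_i=\infty$ if none does. The event $\{\tau_j\le t\}$ is known before the visits at time $t$.

Consider the visit to $e=(i,j)$ at time $t$. If $t<\tau_j$, both runs receive the same fresh Brownian increments on $[t,t+\delta]$. Otherwise, write $t=\tau_j+k\delta$ and measure time from $\tau_j$. Draw independent fresh Brownian paths $\tilde\beta_k$ on $[k\delta,(k+1)\delta]$ and, if $k\ge1$, $\beta_k$ on $[k\delta,(k+\lambda(k))\delta]$. Set
\begin{equation}\label{eq:split}
dw^e=\sum_{l\in\KK(k)}\gamma_l\,d\beta_l+\tilde\gamma_k\,d\tilde\beta_k\qquad\text{on }[k\delta,(k+1)\delta].
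\end{equation}
Define $w'^e$ in the same way from primed paths, which are chosen as follows. Let $\mu=(y^j-y'^j)/\varepsilon$. By admissibility, $\mu$ is already determined on $[0,(k+1)\delta]$. Put
\[
g_k=\mu(k\delta)-\mu\big((k-\lambda(k))\delta\big),\qquad \tilde g_k(\sigma)=\mu(\sigma)-\mu(k\delta),
\]
where terms involving $\beta_k$ or $g_k$ are omitted for $k=0$. Suppose that $e$ has not yet failed and $t+\delta\le T$. Draw $(\beta'_k,\tilde\beta'_k)$ with the same conditional law as $(\beta_k,\tilde\beta_k)$, using a coupling that maximizes the probability of
\begin{equation}\label{eq:shift}
d\beta'_k=d\beta_k+\gamma_k^{-1}g_k\,d\sigma,\qquad
d\tilde\beta'_k=d\tilde\beta_k+\tilde\gamma_k^{-1}\tilde g_k\,d\sigma .
\end{equation}
The edge fails if~\eqref{eq:shift} does not hold. If $e$ has already failed, or if $t+\delta>T$, take the primed paths equal to the unprimed ones.

The total variation distance between Wiener measure and its translate by a drift $g$ is at most the $L^2$ norm of $g$. Thus the conditional probability $q_k$ of failure satisfies
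\begin{equation}\label{eq:q}
q_k\le\gamma_k^{-1}\sqrt{\lambda(k)\delta}\,|g_k|+\sqrt2\,\|\tilde g_k\|_{[k\delta,(k+1)\delta]} .
\end{equation}

\emph{Step 2: Both runs have the correct law.}
Take deterministic functions $\varphi^e\in L^2[0,T]$, extended by zero. The variable $Z=\sum_e\int\varphi^{e\top}dw^e$ is a sum of finitely many terms $Z_v$, one for the paths drawn at each visit $v$. Given all earlier draws of both runs, $Z_v$ is a centered Gaussian with a variance $\sigma_v^2$ determined by those draws.

The squared weights in~\eqref{eq:split} add up to one. Hence $\sum_v\sigma_v^2=\sum_e\|\varphi^e\|^2$ on every sample path. The partial products of $\exp(\mathrm iZ_v+\sigma_v^2/2)$ form a bounded martingale, so
\[
\E\,\ee^{\mathrm iZ}=\exp\Big(-\tfrac12\sum_e\|\varphi^e\|^2\Big).
\]
Thus the $w^e$ are independent standard Brownian motions. The same proof applies to the $w'^e$. Each run is a deterministic function of its noises, and so has the correct law.

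\emph{Step 3: The inputs of follower $i$ agree before $\tau_i$.}
We show by induction on the grid time $t$ that, if $\tau_i>t$, the measurements of $i$ agree in the two runs on $[0,t]$. Its inputs then agree on $[0,t+\delta)\cap[0,T]$. The case $t=0$ is trivial.

For the inductive step, let $t+\delta\le T$ and $\tau_i>t+\delta$, and consider an edge $e=(i,j)$. If $\tau_j>t$, then both the outputs of $j$ and the noises agree on $[t,t+\delta]$. If $\tau_j\le t$, then $\mu(0)=0$, and~\eqref{eq:shift} has held at all visits to $e$ since $\tau_j$. The sum $\sum_{l\in\KK(k)}g_l$ telescopes to $\mu(k\delta)$. Hence $dw'^e-dw^e=\mu\,d\sigma$ on this period, and $dz'^e=dz^e$ by~\eqref{eq:meas}. This completes the induction.

Together with~\eqref{eq:sep}, this gives
\begin{equation}\label{eq:wait}
V_i\ge c\min\{\tau_i,T\}.
\end{equation}
Let $\Sv=\{i\in\UU:\tau_i<\infty\}$, and note that $\tau_i\le T$ on $\Sv$. For $i\in\Sv$, let $(i,\pi(i))$ be the first edge out of $i$ to fail. Then $s_i:=\tau_i-\tau_{\pi(i)}>0$, so we obtain a random forest $\TT$. By~\eqref{eq:count},
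\begin{equation}\label{eq:delay}
\sum_{i\in\Sv}\tau_i=\sum_{i\in\Sv}f_is_i .
\end{equation}

\emph{Step 4: A fast failure needs energy or luck.}
For an edge $e$ that fails, let $X_e$ be the sum of its probabilities $q_k$ up to and including the failure. Otherwise let $X_e=\infty$.

Consider a forest edge $e=(i,j)$, and write $s=s_i$ and $v=\int_0^s|\dot\mu|$. The visits counted in $X_e$ have $(k+1)\delta\le s$. Among those with $\lambda(k)=2^m$, the intervals $((k-2^m)\delta,k\delta)$ are disjoint, so $\sum|g_k|\le v$. For these visits we also have $\gamma_k^{-1}\le\sqrt8\,(s/(2^m\delta))^{1/4}$. Summing~\eqref{eq:q} yields
\[
X_e\le\sqrt8\,s^{1/4}v\sum_{m\ge0:\,2^m\delta\le s}(2^m\delta)^{1/4}+\sqrt{2\delta}\,v\le C\sqrt s\,v .
\]
The states of $j$ agree at time $\tau_j$. Thus $\varepsilon\mu$ is the convolution of $u^j-u'^j$, started at $\tau_j$, with $H(\sigma)=C^j\ee^{A^j\sigma}B^j$. By (A1), $|H(0)|+\int_0^s|\dot H|\le Cs^{r-1}$. Therefore $v\le C\varepsilon^{-1}s^{r-1}\int_{\tau_j}^{\tau_i}|u^j-u'^j|$, and the Cauchy--Schwarz inequality gives
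\begin{equation}\label{eq:hazard}
X_e\le C\varepsilon^{-1}s_i^{\,r}\,\|u^j-u'^j\|_{[\tau_j,\tau_i]} .
\end{equation}
The constant does not depend on $\delta$.

Put $\kappa=(8\Delta)^{-2}$, and call an edge \emph{lucky} if $X_e\le\kappa$. Let $\Sv_0$ be the set of $i\in\Sv$ whose forest edge is not lucky. By~\eqref{eq:sep}, the squared norm in~\eqref{eq:hazard} is at most $C(V_j+s_i)$. For $i\in\Sv_0$ it follows that $V_{\pi(i)}+s_i\ge c\varepsilon^2s_i^{-2r}$. Since $f_i\ge1$,
\[
V_{\pi(i)}+2f_is_i\ \ge\ c\varepsilon^2s_i^{-2r}+f_is_i\ \ge\ c\,\eta f_i^\alpha .
\]
Each node has at most $\Delta$ children. Summing and using~\eqref{eq:wait} and~\eqref{eq:delay}, we obtain on every sample path
\begin{equation}\label{eq:path}
C\sum_iV_i\ \ge\ |\UU\setminus\Sv|+\eta\sum_{i\in\Sv_0}f_i^\alpha .
\end{equation}

\emph{Step 5: Lucky edges save only a constant factor.}
We claim that, for every deterministic set $E\subseteq\mathcal E$,
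\begin{equation}\label{eq:lucky}
\Prob(\text{all edges of $E$ are lucky})\le\kappa^{|E|}.
\end{equation}
Let $Q_e$ be the running sum of the failure probabilities of $e$. Put $Y_e=(\kappa-Q_e)^+$ before $e$ fails, and $Y_e=\mathbf 1\{Q_e\le\kappa\}$ afterwards. Consider a visit to an edge $e$ that has not failed, with failure probability $q$. If $Q_e+q>\kappa$, the new value of $Y_e$ is zero. Otherwise its conditional mean is
\[
q+(1-q)(\kappa-Q_e-q)\le\kappa-Q_e .
\]
Only one edge is visited at a time, so $\prod_{e\in E}Y_e$ is a nonnegative supermartingale. It starts at $\kappa^{|E|}$, and it ends at $1$ if all edges of $E$ are lucky. This proves~\eqref{eq:lucky}.

For $i\in\UU$, let $\zeta_i$ be the largest value of the number of lucky edges minus the number of other edges, over all self-avoiding directed paths of $\GG$ that start at $i$. The empty path is allowed, so $\zeta_i\ge0$. A given path of length $m$ has at least $m/2$ lucky edges with probability at most $2^m\kappa^{m/2}$. There are at most $\Delta^m$ such paths. Thus
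\begin{equation}\label{eq:zeta}
\E\zeta_i\le\sum_{m\ge1}m\,(2\Delta\sqrt\kappa)^m=\sum_{m\ge1}m4^{-m}<\tfrac12 .
\end{equation}

Let $\chi_j=-1$ on $\Sv_0$ and $\chi_j=1$ on $\Sv\setminus\Sv_0$. Along $P_i$, the partial sums of $\chi_j$ are at most $\zeta_i$, while the weights $f_j^{\alpha-1}$ decrease and lie in $(0,1]$. Summation by parts gives $\sum_{j\in P_i}\chi_jf_j^{\alpha-1}\le\zeta_i$. Summing over $i\in\Sv$ and using~\eqref{eq:count}, we get
\[
\sum_{j\in\Sv}f_j^\alpha-2\sum_{j\in\Sv_0}f_j^\alpha\le\sum_{i\in\UU}\zeta_i .
\]
The right side of~\eqref{eq:path} is therefore at least $\frac12\Gamma^\star-\frac\eta2\sum_{i\in\UU}\zeta_i$. By~\eqref{eq:zeta} and $\Gamma^\star\ge\eta|\UU|$, its mean is at least $\Gamma^\star/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
An unserved, uninformed follower contributes at most $C\,\E|\theta|^2$ to $\DD$. This settles the case $\Sv=\emptyset$, so assume that $\Sv\ne\emptyset$. Sums over $j$ below run over nodes with children.

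We have $N_j=\sum_{i:\pi(i)=j}f_i$, so $\sum_jN_j^\alpha\le\sum_{i\in\Sv}f_i^\alpha$. Also $N_jh_j\le\eta N_j^\alpha$ and $\varepsilon^2h_j^{-2r}=\eta M_j^{2r}\le4^r\eta N_j^\alpha$. Since $\sum_{i\in\Sv}D_i=\sum_jN_jh_j$, it follows that
\begin{equation}\label{eq:budget}
\sum_{i\in\Sv}(\eta+D_i)+\sum_j\varepsilon^2h_j^{-2r}\le C\eta\sum_{i\in\Sv}f_i^\alpha .
\end{equation}

\emph{Step 1: Admissibility.}
We have $t^j_1>\ell_1$ and $t^j_{k+1}-t^j_k\ge5\eta(3k^2+3k+1)>3\ell_k+\ell_{k+1}$. Hence the windows of a node are disjoint, and its estimate is constant in the interior of each.

Let $j=\pi(i)$, so that $t^i_k=t^j_k+5k^2h_j$. The belief $b^i_k(m)$ uses measurements up to time $t^j_k+(2m+2)k^2h_j$ at the latest. In particular, $b^i_k(1)$ is available by time $t^i_k-h_j$. If $i$ has children, then $h_i\ge h_j$, so its round $m$ starts no earlier than $t^j_k+(2m+3)k^2h_j$. Every measurement is thus used with a delay of at least $\delta=\min_jh_j$, and the controller is admissible.

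\emph{Step 2: Reliability.}
By Lemma~\ref{lem:plant}(b), a child can misread round $m$ of bit $k$ only if a centered Gaussian of variance at most $C\varepsilon^2/h$ has modulus at least $a^j_k(m)/2$. For a sufficiently large constant $\Lambda$, this has probability at most $\ee^{-k\sqrt m}$.

Let $i\in\Sv$ have ancestors $j_1=\pi(i)$, $j_2=\pi^2(i),\dots$, and let $1\le m\le M_{j_1}$. The belief $b^i_k(m)$ is correct if, for each $l$, round $m_l$ of $j_l$ is read correctly by its child on this path. Here
\[
m_0=m,\qquad m_l=\min\{m_{l-1}+1,M_{j_l}\}.
\]
The numbers $M_{j_l}$ are nondecreasing in $l$, and $M_{j_l}\ge l^{1-\alpha}$ because $N_{j_l}\ge l$. By induction, $m_l\ge\max\{m,l^{1-\alpha}\}$. A union bound gives
\begin{equation}\label{eq:err}
\Prob\big(b^i_k(m)\ne b_k\big)\le\ee^{-k\sqrt m/2}\sum_{l\ge1}\exp\big(-\tfrac12l^{(1-\alpha)/2}\big)\le C\ee^{-k\sqrt m/2},
\end{equation}
whatever the depth of $i$.

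\emph{Step 3: Signaling energy.}
A move of size $a$ and duration $h$ contributes at most $Ca^2h^{1-2r}$ to $\|(s^j)^{(r)}\|^2$. Measure the levels in window $k$ in units of $\Lambda\varepsilon\sqrt{k/h}$. The first move has size at most $1$. For $m\ge2$, the move of round $m$ has size at most $m^{1/4}-(m-1)^{1/4}\le m^{-3/4}$ if the belief is unchanged, and at most $m^{1/4}$ otherwise. The final return has size at most $M_j^{1/4}$ and duration $M_jh$. By~\eqref{eq:err}, the expected contribution of the window is at most
\[
Ck\varepsilon^2h^{-2r}\Big[\sum_{m\ge1}\big(m^{-3/2}+\sqrt m\,\ee^{-\sqrt{m-1}/2}\big)+M_j^{3/2-2r}\Big]\le Ck^{1-4r}\varepsilon^2h_j^{-2r}.
\]
Stopping at time $T$ can only reduce this contribution. We sum over $k$ and apply Lemma~\ref{lem:plant}(a) to obtain $\E\|v^j\|^2\le C\varepsilon^2h_j^{-2r}$.

\emph{Step 4: Estimation error.}
The bits of batch $\nu$ have indices between $\nu$ and $n\nu(\nu+1)/2$. By (A3), its mean square quantization error, including saturation, is at most $C\ee^{-\nu/4}$. By~\eqref{eq:err}, wrong bits contribute at most $C\nu^2\sum_{k\ge\nu}\ee^{-k/2}$. Let $T^i_\nu$ be the scheduled time at which $i\in\Sv$ adopts batch $\nu$, with $T^i_0=0$. Then
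\begin{equation}\label{eq:mse}
T^i_\nu\le C\nu^6(\eta+D_i),\qquad
\E|\hat\theta^i(t)-\theta|^2\le C\ee^{-\nu/4}\quad\text{for }T^i_\nu\le t\le T .
\end{equation}
Consequently,
\[
\int_0^T\E|\hat\theta^i-\theta|^2dt\le C\sum_{\nu\ge0}\ee^{-\nu/4}\,T^i_{\nu+1}\le C(\eta+D_i).
\]
By~\eqref{eq:control}, $u^i-u^i_\theta=K^i(\hat\theta^i-\theta)+v^i$. Steps 3 and 4, together with~\eqref{eq:budget}, give $\DD\le C\Gamma(\TT)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(c)]
Use the coupling from the proof of (a). Now $|u^j-u'^j|\le2U$, so~\eqref{eq:hazard} gives $s_i\ge c_U\eta$ for every $i\in\Sv_0$. The variable $\zeta_i$ is integer valued, so $\Prob(\zeta_i=0)\ge1/2$ by~\eqref{eq:zeta}.

Suppose that $\zeta_i=0$. If $i\in\Sv$, its forest path has at least $d_i$ edges, and at least half of them are not lucky. Then $\tau_i\ge c_U\eta d_i/2$. If $i\in\UU\setminus\Sv$, then $\tau_i=\infty$. By~\eqref{eq:wait}, $\E V_i\ge c_U\min\{1,\eta d_i\}$ after adjusting $c_U$. Sum over $i\in\UU$ and average as in (a).
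\end{proof}

\section*{Appendix B}
\setcounter{equation}{0}
\setcounter{lem}{0}
\renewcommand{\theequation}{B.\arabic{equation}}
\renewcommand{\thelem}{B.\arabic{lem}}

The first lemma shows how a signal is written into a follower's motion and read from it. For each model, fix vectors $p^j,q^j$ with $p^{j\top}C^j(A^j)^{r-1}B^jq^j=1$, which is possible by (A1).

\begin{lem}\label{lem:plant}
\begin{itemize}
\item[(a)] Let $s$ be smooth on $[0,T]$ and zero near $0$. There is an input $v$, depending causally on $s$, whose zero-state response satisfies $p^{j\top}y^j=s$, and $\|v\|\le C\|s^{(r)}\|$.
\item[(b)] Let $j$ apply~\eqref{eq:control}, and let $i$ be a child of $j$. Let $H\subseteq[0,T]$ be a hold interval of $j$, of length $h$, and let $Q$ be the quiet interval of the same window. There is a deterministic function $\varphi$ on $Q$ such that
\[
\frac1h\int_Hp^{j\top}dz^{ij}-\int_Q\varphi\,p^{j\top}dz^{ij}
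\]
equals the level held on $H$ plus a centered Gaussian of variance at most $C\varepsilon^2/h$.
\end{itemize}
\end{lem}
\begin{proof}
(a) Take $v=q^j\psi$ with $\psi$ scalar. The first $r-1$ derivatives of the response vanish at $0$, as does the response itself. Differentiating $r$ times shows that the requirement is equivalent to
\[
\psi(t)+\int_0^tp^{j\top}C^j(A^j)^r\ee^{A^j(t-\sigma)}B^jq^j\,\psi(\sigma)\,d\sigma=s^{(r)}(t).
\]
This Volterra equation has a bounded kernel. Its Neumann series defines a causal solution operator that is bounded on $L^2[0,T]$.

(b) Write $p^{j\top}y^j=s^j+g$, where $g$ is the response to the initial state and to the first term of~\eqref{eq:control}. Within a window, $\hat\theta^j$ is constant. Hence $g$ lies there in the solution space $\mathcal M$ of $P(d/dt)g=0$, where $P$ is the product of the characteristic polynomials of $A^j$ and $-A^{j\top}$.

Shift time so that $Q=[0,\ell]$. Then $h\le\ell\le T$ and $H\subseteq[0,3\ell]$. We claim that
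\begin{equation}\label{eq:extrap}
\sup_{[0,3\ell]}|g|\le C\ell^{-1/2}\|g\|_Q\qquad\text{for all }g\in\mathcal M .
\end{equation}
Indeed, $g(\ell\,\cdot)$ solves a monic linear differential equation of order $2n$ whose coefficients depend continuously on $\ell\in[0,T]$. For each such $\ell$, including $\ell=0$, a solution with a unit vector of initial data has positive $L^2[0,1]$ norm. By compactness, this norm is bounded below and the supremum on $[0,3]$ is bounded above, uniformly. This proves~\eqref{eq:extrap}.

By~\eqref{eq:extrap} and the Riesz representation theorem, there is $\varphi$ with $\|\varphi\|_Q^2\le C/\ell$ such that $\int_Q\varphi g=h^{-1}\int_Hg$ for all $g\in\mathcal M$. The contribution of $g$ therefore cancels on every sample path. Since $s^j=0$ on $Q$, what remains is the level plus a Wiener integral with a deterministic integrand. Its variance is at most $C\varepsilon^2(h^{-1}+\ell^{-1})\le C\varepsilon^2/h$.
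\end{proof}

The second lemma supports the lattice example. The threshold $\alpha=1-1/d$ is familiar from branched transport~\cite{Xia}. We include a proof because our forests may leave nodes unserved.

\begin{lem}\label{lem:grid}
On the nearest-neighbor lattice $\{1,\dots,L\}^d$ with $L\ge2$ and one informed node, $\Gamma^\star\asymp N\min\{1,\eta\Phi(L)\}$, where $\Phi$ is given in~\eqref{eq:grid}.
\end{lem}
\begin{proof}
Let $b$ range over powers of two, and put $\omega=1-d(1-\alpha)$. Then $\sum_{1\le b\le2L}b^\omega\asymp\Phi(L)$.

For the upper bound, the empty forest costs less than $N$. Alternatively, give each uninformed node one unit of mass, and partition the lattice into nested dyadic boxes. Move the mass of each box of side $b$ from its corner to the corner of the next larger box, and finally to the informed node. There are at most $CNb^{-d}$ boxes of side $b$. Each moves mass at most $b^d$ along at most $Cb$ edges. By subadditivity, the resulting flow $(\phi_e)$ has
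\[
\sum_e\phi_e^\alpha\le CN\sum_{b\le2L}b^\omega\le CN\Phi(L).
\]
This concave, nondecreasing cost is minimized over the flow polyhedron at an extreme point. An extreme flow has no undirected cycle in its support, so it is the load vector of a forest with $\Sv=\UU$.

For the lower bound, $\Gamma^\star\ge\eta(N-1)$ settles the case of bounded $L$. Let $L$ be large. A forest with $|\Sv|<N/2$ costs at least $N/4$, so assume that $|\Sv|\ge N/2$. For each $b\ge2$ with $(2b+1)^d\le N/8$, let $\mathcal A_b$ consist of the informed node and all nodes of load greater than $b^d$. This set is connected. Adding its nodes one at a time shows that at most $(2b+1)^d+(|\mathcal A_b|-1)(2b+1)^{d-1}$ nodes lie within distance $b$ of it. Hence one of the following holds:
\begin{itemize}
\item[(i)] at least $cNb^{1-d}$ nodes have load greater than $b^d$;
\item[(ii)] at least $N/4$ served nodes lie at distance greater than $b$ from $\mathcal A_b$.
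\end{itemize}
Since $\sum_{b:\,b^d<f}b^{d\alpha}\le Cf^\alpha$, the scales of type (i) satisfy $N\sum_bb^\omega\le C\sum_jf_j^\alpha$.

For a node $i$ as in (ii), the entries of $P_i$ in positions $b/2+1,\dots,b$ have load at most $b^d$. They contribute at least $b^\omega/2$ to $\sum_{j\in P_i}f_j^{\alpha-1}$. These positions are disjoint for different $b$. By~\eqref{eq:count}, the scales of type (ii) also satisfy $N\sum_bb^\omega\le C\sum_jf_j^\alpha$. Adding the two bounds gives $\sum_jf_j^\alpha\ge cN\Phi(L)$.
\end{proof}

\end{document}
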